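# From Triplets to Ranked Lists: The Price of Transitivity in Online Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online similarity learning is analyzed by counting wrongly ordered triplets, but a search engine returns a ranked list and is judged by its precision. The two differ because the pairwise predictions of a good learner may contain cycles. This paper determines what a triplet mistake bound $d$ implies for ranked lists, for arbitrary classes of similarity functions and databases of any size. If every corrected list counts as a mistake, the best general guarantee is exactly $2^{d+1}-2$. If a correction is charged by the precision lost at the corrected image, as in average precision, the optimal total lies between $d/2$ and $7d$ for every class. For precision at a cutoff, a total of $O(d)$ holds at all cutoffs together when one wrong image per list is forgiven, and fails exponentially otherwise. This rests on a new theorem on rank aggregation. For multiple kernel similarity learning, both precision guarantees are attained in polynomial time. For a pairwise learner given as a black box, efficient reductions can guarantee precision one half and no more.

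**Index Terms**—Similarity search, online learning, multiple kernel learning, rank aggregation, average precision

## 1 Introduction

Similarity functions for image retrieval are commonly learned from triplets, each stating that one image is closer to a query than another [1], [2]. Xia, Hoi, Jin and Zhao [1] proposed Online Multiple Kernel Similarity (OMKS) learning, which trains one function per kernel and weights the kernels by the Hedge rule. They evaluate it by mean average precision (mAP) and by precision among the top results.

The theory of this approach has two gaps. First, it bounds triplet mistakes, which is neither of the two measures. Second, the multiple kernel bound holds for a weighted vote of the kernels. A vote can prefer $a$ to $b$, $b$ to $c$, and $c$ to $a$, so it need not define a list. Section 3.3 shows that the bound fails for the weighted sum returned by OMKS, and for every other deterministic learner that returns a similarity function.

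We close both gaps, for kernels and for all other hypothesis classes. Let $d$ be the optimal triplet mistake bound of a class, and let $k$ be the number of trials with corrupted feedback. The contributions are as follows.

- **Mistakes.** A learner that returns ranked lists needs at most $(2^{d+1}-1)(k+1)-1$ corrections, and this number is exact (Theorem 1).
- **Precision.** The exponential price disappears under the measures used in retrieval. The total loss in average precision is $\Theta(d+k)$ for every class. The total loss in top precision is $O(d+k)$ at all cutoffs together, after forgiving one image (Theorem 2, the main result). The forgiveness is necessary (Theorem 4).
- **Multiple kernels.** Replacing the weighted sum in OMKS by an elimination rule makes the bound of [1] hold, with identical constants, for the average precision loss of the displayed lists (Theorem 3).
- **Computation.** For black-box pairwise learners, efficient reductions have a sharp threshold at precision $1/2$ (Theorem 5).

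None of the loss bounds depends on the size of the database.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops the algorithms, Section 5 proves the bounds, and Section 6 concludes.

## 2 Related Work

The closest work comes from three areas.

### 2.1 Ranking from Pairwise Predictions

Cohen, Schapire and Singer [3] apply Hedge to ranking experts and round the vote to an order. Their guarantee contains a rounding term on every trial. Balcan et al. [4] show that sorting by the number of wins loses a factor of two for the area under the ROC curve, and Ailon and Mohri [5] remove that factor by randomization. These two reductions average over the pairs of a complete labeling. Here the user sees the list first and then chooses which image to correct, as with click feedback [6].

### 2.2 Online Learning with Restricted Hypotheses

The optimal pairwise mistake bound is the Littlestone dimension [7]. Hanneke, Livni and Moran [8] obtain $O(dK\log K)$ mistakes with restricted hypotheses, where $K$ is a second parameter, the dual Helly number. Theorem 1 shows that rankings need no second parameter. We borrow the device of splitting a learner into weighted copies from [8] and from Auer and Long [9].

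Alon, Moran and Moran [10] study learning a ranking of $n$ items from counterexamples with $k$ lies. They prove $\Theta(n\log n+nk)$ for arbitrary rankings and $O(D^2\log n+Dk)$ for linear rankings in dimension $D$. The lower bound in Theorem 1 is their cyclic construction, and our contribution there is that no class is worse. For precision losses, Theorem 2 lowers the bounds implied by their results to $O(n\log n+k)$ and $O(D\log n+k)$.

### 2.3 Rank Aggregation

Work on Condorcet winning sets [11], [12], [13] seeks a committee of a given size that no outsider beats for too many voters. In particular, Charikar et al. [13] show that some pair of candidates is defended against each outsider by a constant fraction of the voters. Proposition 3 gives one ordering in which every subset of every prefix is defended, with the optimal dependence on both sizes.

The proof uses maximal lotteries [14] with a cap on each probability. It measures candidates by their quantiles in a lottery, as in [12], [13]. Its cells resemble the greedy capture procedure of [15].

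## 3 Preliminaries

### 3.1 OMKS

A triplet $(q,p,a)$ states that $p$ is more similar to $q$ than $a$ is. For each kernel $\kappa_i$, $i\le m$, the Online Kernel Similarity (OKS) algorithm of [1] maintains a function $S_L(q,p)=\langle\kappa_i(q,\cdot),L[\kappa_i(p,\cdot)]\rangle$. It starts from $L=I$ and makes passive-aggressive updates with a parameter $C$.

Suppose that $\kappa_i(q_t,q_t)\|\kappa_i(p_t,\cdot)-\kappa_i(a_t,\cdot)\|^2\le R_i$ for all $t$. By Theorem 1 of [1], the number of triplets that OKS orders wrongly or ties is at most

$$g_i=\inf_L\frac{\|L-I\|_{HS}^2+2C\sum_t\max\{0,\,1-S_L(q_t,p_t)+S_L(q_t,a_t)\}}{\min(1/R_i,\,C)}.$$

OMKS multiplies the weight of a kernel by $\beta\in(0,1)$ at each such error. Theorem 2 of [1] bounds the mistakes of the weighted vote by

$$G=\frac{2\ln(1/\beta)\min_i g_i+2\ln m}{1-\beta}.\tag{1}$$

### 3.2 Problem Setting

Let $\mathcal F$ be any nonempty class of real functions $f(q,p)$, on at least two images. Fix $\gamma\ge0$. A triplet $(q,p,a)$ is *$\gamma$-valid* for $f$ if $f(q,p)-f(q,a)>\gamma$. The basic case is $\gamma=0$, and positive values cover classes that are learnable only with a margin.

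A *pairwise learner* receives a query and an unordered pair, predicts which image is closer, and is told the answer. Let $d$ be the least worst-case number of mistakes of such a learner on sequences that are $\gamma$-valid for some $f\in\mathcal F$. We assume $d<\infty$. Learners are deterministic unless stated otherwise.

A *ranking learner* receives a query $q$ and a finite candidate set $Y$, which may be the whole database. It displays $Y$ as a list, with image $a$ at position $\pi(a)$. The user may then return a *correction* $(p,S)$, where $S$ is a nonempty set of images listed above $p$. The correction asserts the triplets $(q,p,a)$ for all $a\in S$.

A trial is *corrupted* if one of these triplets is not $2\gamma$-valid for the target $f\in\mathcal F$. At most $k$ trials are corrupted, and $k$ is unknown to the learner.

Besides counting corrections, we charge them by

$$\ell^{\rm ap}=\frac{|S|}{\pi(p)},\qquad \ell^{\rm top}=\max_{1\le r<\pi(p)}\frac{|\{a\in S:\pi(a)\le r\}|-1}{r}.$$

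Both losses are zero on a trial without a correction.

To interpret them, let $p$ be relevant and let $S$ consist of the irrelevant images above it. Then $1-\ell^{\rm ap}$ is the precision at $p$, and its mean over the relevant images is the average precision of the list. Also, the precision at every cutoff $r<\pi(p)$ is at least $1-1/r-\ell^{\rm top}$.

### 3.3 Cyclic Rankings

On images $a_j$, $j\in\mathbb Z_m$, let $\succ_i$ be the order $a_i\succ a_{i+1}\succ\dots\succ a_{i-1}$. For $1\le s<m$,

$$a_j\succ_i a_{j+s}\ \text{ fails exactly when }\ i\in\{j+1,\dots,j+s\}.\tag{2}$$

We represent these orders by functions whose gaps exceed $2\gamma$.

They also arise from kernels. Take $\kappa_i(x,y)=\phi_i(x)\phi_i(y)$, with $\phi_i(q)=1$ and $\phi_i(a_j)=m-((j-i)\bmod m)$. Every similarity function errs on some triplet $(q,a_j,a_{j+1})$. After $m-1$ such triplets, some order $\succ_i$ still satisfies all of them, so $g_i=0$.

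A learner that returns similarity functions therefore makes $m-1$ mistakes, although $G=2\ln m/(1-\beta)$. Theorem 2 of [1] identifies the mistakes of the combined function with those of the vote, and this example shows that they must be distinguished.

## 4 Online Ranked-List Learning

We first turn a pairwise learner into a pool of rankers. We then give two rules for merging a weighted pool into one list.

### 4.1 From Pairwise Predictions to Rankers

Fix a pairwise learner $A$ with mistake bound $d$. A *history* is a sequence of triplets such that $A$, run on that sequence, errs on every one. It is *valid* if all its triplets are $\gamma$-valid for the target. A valid history has length at most $d$.

Given a history $h$ and a query, the predictions of $A$ form a tournament on $Y$. Let $\sigma_h$ list $Y$ by decreasing number of wins.

**Proposition 1:** Suppose that $\sigma_h$ lists $a$ above $p$. One can compute at most two histories, called *children* of $h$, each extending $h$ by one triplet, with the following property. If $h$ is valid and $(q,p,a)$ is $2\gamma$-valid, then some child is valid.

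*Proof:* If $a$ beats $p$, append $(q,p,a)$. Otherwise there is an image $c$ such that $a$ beats $c$ and $c$ beats $p$. If there were none, $p$ would beat $a$ and everything that $a$ beats, and would have more wins. This is Landau's argument [16].

Append $(q,p,c)$ for one child and $(q,c,a)$ for the other. The two gaps sum to more than $2\gamma$, so one of them exceeds $\gamma$. □

### 4.2 Aggregation for Average Precision

A weighted pool defines a random linear order $\succ$ on $Y$. Write $P(a,p)=\Pr[a\succ p]$ and $n=|Y|$.

Baldwin's election rule [17] fills the list from the bottom. Among the remaining images $Y'$, it places last an image $p$ that minimizes $\sum_{c\in Y'}P(p,c)$, removes it, and repeats.

**Proposition 2:** If this rule puts $p$ at position $r$, and $S$ is a set of $s$ images above $p$, then

$$\sum_{a\in S}P(a,p)\ge\frac{s(s+1)}{2r}.$$

*Proof:* Let $Y'$ be the first $r$ images. For a fixed order, let $v(a)$ count the images of $Y'$ below $a$, and let $U$ count the members of $S$ above $p$. Consider $\sum_{a\in S}(v(a)-v(p))$.

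The images of $S\cup\{p\}$ contribute

$$(1+\dots+U)-(1+\dots+(s-U))=U(s+1)-\frac{s(s+1)}2.$$

Each of the other $r-1-s$ images contributes at most $U$. The sum is therefore at most $Ur-s(s+1)/2$. Its expectation is nonnegative by the choice of $p$, and $\mathbb E U=\sum_{a\in S}P(a,p)$. □

No rule does better. For the uniform distribution on the $r$ cyclic orders, (2) gives equality at the last image of any list and its $s$ cyclic successors.

### 4.3 Aggregation for Top Precision

Proposition 2 weakens as $p$ moves down the list. Top precision needs a bound that depends only on the cutoff, however deep $p$ lies.

**Proposition 3:** For every random linear order on $Y$, there is a list such that, for every $r$, every $p$ with $\pi(p)>r$, and every $\eta>0$,

$$|\{a:\pi(a)\le r,\ P(a,p)\le\eta\}|\le1+2^{17}\eta r.\tag{3}$$

Given the orders and their rational weights, the list can be computed in deterministic polynomial time.

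The construction uses one lottery for each scale of list length. Let $L\ge0$ be least with $8\cdot2^L\ge n$, and put $b_l=\min(8\cdot2^l,n)$ for $0\le l\le L$. Let $\Lambda_l$ be the set of probability vectors on $Y$ with all entries at most $1/b_l$.

The matrix $W$ with zero diagonal and other entries $P(a,c)-1/2$ is skew-symmetric. By the minimax theorem, some $\lambda_l\in\Lambda_l$ satisfies $\mu^\top W\lambda_l\le0=\lambda_l^\top W\lambda_l$ for all $\mu\in\Lambda_l$. Define a random height, its mean, and a pseudometric:

$$H_l(a)=\lambda_l\{c:a\succ c\}+\tfrac12\lambda_l(a),\qquad u_l(a)=\mathbb E H_l(a),\qquad \rho_l(a,c)=\mathbb E|H_l(a)-H_l(c)|.$$

Since $u_l=\frac12+W\lambda_l$, the vector $\lambda_l$ maximizes $\langle\mu,u_l\rangle$ over $\Lambda_l$. Moving mass from $a$ to $p$ cannot improve it, so

$$\lambda_l(a)>0\ \text{ and }\ \lambda_l(p)<1/b_l\quad\Longrightarrow\quad u_l(p)\le u_l(a).\tag{4}$$

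Say that $p$ *$\eta$-shadows $a$ at scale $l$* if $p\ne a$, $u_l(p)\le u_l(a)$ and $P(a,p)\le\eta$.

**Lemma 1:**

(a) If $p$ $\eta$-shadows $a$ at scale $l$, then $\lambda_l(a)/2\le\rho_l(a,p)\le2\eta$.

(b) For every $p$ and $t>0$, we have $\lambda_l\{c:\rho_l(c,p)\le t\}\le8t+2/b_l$.

(c) Let $0<\eta\le1/12$, and draw $a\sim\lambda_l$ and $c\sim\lambda_j$ independently. The probability that some single image $\eta$-shadows both $a$ at scale $l$ and $c$ at scale $j$ is at most $48\eta$.

*Proof:* (a) Let $[a,p]$ denote the closed interval between $a$ and $p$ in the random order. For $a\ne p$,

$$|H_l(p)-H_l(a)|\ge\tfrac12\lambda_l[a,p],\tag{5}$$

which gives the lower bound. Heights lie in $[0,1]$, and $H_l(a)>H_l(p)$ requires $a\succ p$. Together with $u_l(p)\le u_l(a)$, this yields

$$\mathbb E(H_l(p)-H_l(a))_+\le\mathbb E(H_l(a)-H_l(p))_+\le\eta.\tag{6}$$

Adding the two expectations gives the upper bound.

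(b) In a fixed order, the images occupy nonoverlapping intervals of lengths $\lambda_l(c)\le1/b_l$, centered at their heights. The images with $|H_l(c)-H_l(p)|\le2t$ thus have mass at most $4t+1/b_l$. By Markov's inequality, each $c$ with $\rho_l(c,p)\le t$ is among them with probability at least $1/2$. Taking expectations proves the claim.

(c) Fix $a$ and $c$ with a common shadowing image $p$. We have $\Pr[a\succ p]\le1/12$. By (5) and (6),

$$\Pr\big[p\succ a,\ \lambda_l[a,p]>12\eta\big]\le1/6.$$

The same bounds hold for $c$ at scale $j$. So with probability at least $1/2$, the image $p$ lies above both, and both intervals have mass at most $12\eta$. The higher of $a,c$ then lies between the lower one and $p$, and hence

$$\big(c\succeq a\text{ and }\lambda_l[a,c]\le12\eta\big)\quad\text{or}\quad\big(a\succeq c\text{ and }\lambda_j[c,a]\le12\eta\big).\tag{7}$$

Now fix the order and $c$. The images $a$ satisfying the first alternative have $\lambda_l$-mass at most $12\eta$, as the lowest of them shows. The second alternative is symmetric. Thus (7) has probability at most $24\eta$ over $a$, $c$ and the order. The pairs with a common shadowing image therefore have probability at most $48\eta$. □

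Put $\eta_j=10^{-4}2^{-j}$. For $l\le j<L$, let the *conflict set* $K_{l,j}(a)$ consist of all $c$ such that some image $\eta_j$-shadows both $a$ at scale $l$ and $c$ at scale $j$. Call $a$ *tame at scale $l$* if

$$\lambda_j(K_{l,j}(a))\le2^{-l-4}(3/4)^{j-l}\qquad\text{for all }l\le j<L.$$

A tame image obstructs few choices at every later scale. By Lemma 1(c) and Markov's inequality, the images that are not tame have $\lambda_l$-mass at most

$$768\cdot10^{-4}\sum_{i\ge0}(2/3)^i<1/4.\tag{8}$$

Algorithm 1 builds the list. During stage $l$, an image is *free* if it is unlisted and belongs to no cell formed in that stage.

**Algorithm 1** Multiscale Aggregation

INPUT: a weighted set of orders on $Y$.

For $l=0,\dots,L$:

1. Append the unlisted images with $\lambda_l(a)=1/b_l$, in decreasing order of $u_l$. Each forms a cell by itself.
2. If $l<L$, repeat the following while the list has fewer than $2^l$ images.
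   - Pick a free image $a$ with $\lambda_l(a)>0$ that is tame at scale $l$. It must lie outside $K_{i,l}(a')$ for every earlier pick $a'$, where $i\le l$ is the stage of $a'$.
   - Form its cell by taking free images in increasing order of $\rho_l(a,\cdot)$, starting with $a$, until their $\lambda_l$-mass reaches $1/b_l$.
   - Append $a$.

OUTPUT: the list.

*Proof of Proposition 3:* We first check that a pick always exists. When step 2 is executed, the excluded images have the following $\lambda_l$-masses.

- The listed images have mass below $2^l/b_l=1/8$.
- Each cell of a pick has mass below $2/b_l$, so these cells total less than $1/4$.
- The images that are not tame have mass below $1/4$, by (8).
- Stage $i$ makes at most $2^i$ picks, so the conflict sets total at most $\sum_{i\le l}2^{-4}(3/4)^{l-i}\le1/4$.

The sum is below $1$. Moreover, the free mass exceeds $5/8$, so the cell can be filled. At stage $L$ the lottery is uniform, and step 1 completes the list. The lotteries are solutions of linear programs, and everything else is found by enumeration, so the running time is polynomial.

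Now fix $r$, $p$ and $\eta$. Let $S_l$ be the set of images counted in (3) that were appended at stage $l$. The image $p$ was still unlisted when each of them was appended. By (4) and the order used in step 1, $p$ $\eta$-shadows every member of $S_l$ at scale $l$.

*Stages with $\eta\le\eta_l$.* Lemma 1(a) gives $\lambda_l(a)\le4\eta<1/b_l$ for $a\in S_l$, so these images are picks. If these stages contained two such picks, the later one would lie in a conflict set of the earlier one, which step 2 forbids. These stages contribute at most one image in total.

*Stages with $\eta>\eta_l$.* Suppose $S_l\ne\emptyset$, and let $a^*$ be its last member. We claim that the cell of every other $a\in S_l$ lies within distance $6\eta$ of $p$.

For an image from step 1, this follows from Lemma 1(a). If $a$ is a pick, then $a^*$ is a later pick, so it was free and was left out of the cell of $a$. Every $c$ in that cell thus has $\rho_l(c,a)\le\rho_l(a^*,a)\le4\eta$, and the claim follows.

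The cells are disjoint and have mass at least $1/b_l$ each. Lemma 1(b) gives $|S_l|-1\le48\eta b_l+2$. Since $b_l\le8\cdot2^l$ and $1<10^4\eta2^l$, we obtain

$$|S_l|\le30384\,\eta\,2^l.$$

Finally, at least $2^{l-1}$ images are listed before any stage $l\ge1$. Hence $S_l\neq\emptyset$ implies $2^l\le2r$, and these powers of two sum to at most $4r$. As $4\cdot30384<2^{17}$, (3) follows. □

### 4.4 The Online Algorithm

Algorithm 2 combines either rule with a weighted majority update [18]. It uses just one triplet from each correction.

**Algorithm 2** Online Ranked-List Learning

INPUT: a pool of weighted experts and an aggregation rule.

For $t=1,2,\dots$:

1. Receive $q$ and $Y$, and let every expert rank $Y$.
2. Display the aggregated list.
3. If a correction $(p,S)$ arrives, choose $a\in S$ maximizing $P(a,p)$, set $\epsilon_t=P(a,p)$, and update the pool with $(q,p,a)$. Otherwise set $\epsilon_t=0$.

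We use two pools.

The *kernel pool* consists of the $m$ OKS learners, with ties broken by a fixed order. Their weights start at $1$, and both operators and weights are updated as in OMKS.

The *history pool* starts with the empty history, of weight $1$. An expert with history $h$ ranks by $\sigma_h$. If it lists $a$ above $p$, it is replaced by its children and one copy of itself, each with $1/8$ of its weight.

Propositions 2 and 3, the latter with $\eta\downarrow\epsilon_t$, give

$$\ell^{\rm ap}_t\le2\epsilon_t\ \text{ under Baldwin's rule},\qquad \ell^{\rm top}_t\le2^{17}\epsilon_t\ \text{ under Algorithm 1}.\tag{9}$$

## 5 Theoretical Analysis

We begin with the case in which every correction counts in full.

**Theorem 1:** Every class has a ranking learner that receives at most

$$(2^{d+1}-1)(k+1)-1$$

corrections. For every $d\ge1$, there is a class with pairwise mistake bound $d$ on which every ranking learner can be forced to receive that many.

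*Proof:* Keep a stack that initially holds the empty history, and display $\sigma_h$ for its top element $h$. After a correction $(p,S)$, take any $a\in S$ and replace $h$ by those of its children that have length at most $d$. When the stack becomes empty, start a new phase with the empty history.

The histories of one phase form a binary tree of depth at most $d$, and each correction removes one node. A completed phase has at most $2^{d+1}-1$ corrections, and an unfinished one has at most $2^{d+1}-2$. By Proposition 1, the stack contains a valid history as long as the phase has no corrupted trial. So at most $k$ phases are completed, which proves the upper bound.

For the lower bound, take the $m=2^{d+1}-1$ cyclic orders. Predicting with the majority of the consistent orders makes at most $\lfloor\log_2m\rfloor=d$ pairwise mistakes.

Every list places some $a_{j+1}$ above $a_j$, and the user returns $(a_j,\{a_{j+1}\})$. By (2), this contradicts only $\succ_{j+1}$. After $m(k+1)-1$ trials, some order has been contradicted at most $k$ times, and it serves as the target. The upper bound then shows that the pairwise mistake bound of this class is exactly $d$. □

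The next theorem shows that the precision losses avoid this exponential price.

**Theorem 2:** For every class, Algorithm 2 with the history pool satisfies

$$\sum_t\ell^{\rm ap}_t\le7(d+k)\quad\text{under Baldwin's rule},$$

$$\sum_t\ell^{\rm top}_t\le2^{19}(d+k)\quad\text{under Algorithm 1}.$$

It needs to know neither $d$ nor $k$. When $\gamma=0$, every ranking learner for every class can be forced to incur $\sum_t\ell^{\rm ap}_t\ge(d+k)/2$.

*Proof:* An expert that errs is replaced by at most three experts, which together have at most $3/8$ of its weight. The total weight is therefore at most

$$\prod_t\Big(1-\frac58\epsilon_t\Big)\le\exp\Big(-\frac58\sum_t\epsilon_t\Big).$$

Follow one line of descent from the empty history. When its expert errs on an uncorrupted trial, pass to a valid child, which exists by Proposition 1. When it errs on a corrupted trial, pass to the copy.

The history stays valid, so there are at most $d$ steps of the first kind and $k$ of the second. This expert keeps weight at least $8^{-(d+k)}$. Hence

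$$\sum_t\epsilon_t\le\tfrac85(\ln8)(d+k)\le3.33\,(d+k),$$

and (9) gives both upper bounds.

On candidate sets of size two, a ranking learner is a pairwise learner, and each corrected mistake costs $\ell^{\rm ap}=1/2$. The user contradicts the learner for $k$ trials and then forces $d$ mistakes on a valid sequence. □

*Remark.* Suppose the user chooses $p$ uniformly among the relevant images and reports the irrelevant ones above it. Then the expected mAP over $T$ trials is at least $1-7(d+k)/T$.

For kernels, the pool has size $m$ and the algorithm is efficient.

**Theorem 3:** For any kernels and any sequence of corrections, Algorithm 2 with the kernel pool satisfies

$$\sum_t\ell^{\rm ap}_t\le G\quad\text{under Baldwin's rule},\qquad\sum_t\ell^{\rm top}_t\le2^{16}G\quad\text{under Algorithm 1},$$

where $G$ is the bound (1), evaluated on the selected triplets. Given the $m$ rankings, Baldwin's rule takes $O(mn^2)$ arithmetic operations. Algorithm 1 takes polynomial time for rational $\beta$.

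*Proof:* On trial $t$, at least a fraction $\epsilon_t$ of the weight is multiplied by $\beta$. Kernel $i$ is discounted at most $g_i$ times. Thus

$$\beta^{g_i}\le m\exp\Big(-(1-\beta)\sum_t\epsilon_t\Big)$$

for every $i$, so $\sum_t\epsilon_t\le G/2$. Now apply (9).

Computing $P$ takes $O(mn^2)$ operations, and each elimination updates the remaining scores in $O(n)$. The last claim is part of Proposition 3. □

We next show that the form of the two losses is forced. Part (a) shows that the forgiven image is necessary. Part (b) shows that a correction passing $s$ of the first $r$ images cannot be charged more than order $s/r$.

**Theorem 4:** Let $k=0$. In each of the following cases, some class with pairwise mistake bound at most $d$ forces the stated corrections on every ranking learner.

(a) For any cutoff $1\le r<2^{d+1}-1$, there are $2^{d+1}-2$ corrections with $S$ inside the first $r$ positions and $p$ below them.

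(b) For $s\ge1$, $r\ge4s$ and $2^d\ge r^2$, there are at least $rd/(12s)$ corrections with $|S|=s$ and $\pi(p)=r$.

*Proof:* (a) The first $r$ images form a nonempty proper subset of the cycle in Theorem 1. They therefore include some $a_{j+1}$ and exclude $a_j$. Use that pair as the correction.

(b) Take $r$ images and $m=2^d$ functions. The queries are the vectors $q\in\mathbb Z_r^m$, and function $i$ ranks by $\succ_{q_i}$. Majority voting makes at most $d$ pairwise mistakes.

While $v\ge r$ functions remain consistent, choose a query that spreads them as evenly as possible over the $r$ orders. If the list ends with $a_j$, return $(a_j,\{a_{j+1},\dots,a_{j+s}\})$. By (2), this removes at most $s\lceil v/r\rceil\le2sv/r$ functions. At least $v(1-2s/r)\ge ve^{-4s/r}$ remain.

Falling from $2^d$ functions to fewer than $r\le2^{d/2}$ thus takes at least $rd\ln2/(8s)\ge rd/(12s)$ trials. □

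*Remark.* Theorems 2 and 4(a) separate one displayed result from two. A user may find an image better than the first result exponentially often in $d$. An image better than both of the first two can be found only $O(d)$ times.

Finally, the history pool can grow exponentially. We show that an exponential cost is unavoidable for general pairwise learners. Take $\gamma=k=0$. A *black-box reduction* is a possibly randomized ranking learner that knows the class only through calls to a pairwise learner $A$. A call supplies a sequence of triplets, a query and a pair, and returns the prediction of $A$.

**Theorem 5:**

(a) If $A$ has mistake bound $M$, then some reduction makes at most $|Y|^2$ calls per trial and receives at most $M$ corrections with $\ell^{\rm ap}\ge1/2$.

(b) Let $r\ge3$ be odd, and let $B,T$ be positive integers. Suppose a reduction makes at most $e^{B/r}/(2r)$ calls in $T$ trials. Then, for some target and some $A$ with mistake bound $r^2B$, it receives in expectation at least $T/(2r)$ corrections with $\ell^{\rm ap}=\frac12-\frac1{2r}$.

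*Proof:* (a) Keep one history, and apply Baldwin's rule to its tournament, always removing an image with the fewest wins among those remaining. An image $p$ at position $r$ beats at most $(r-1)/2$ earlier images. If $|S|\ge r/2$, some $a\in S$ beats $p$, and we append $(q,p,a)$. The history remains valid, so this happens at most $M$ times.

(b) Put $s=(r-1)/2$. Use $r$ images and the queries $1,\dots,T$. The target ranks query $t$ by $\succ_{i_t}$, where the $i_t$ are independent and uniform.

The *default* prediction is that $a_j$ beats $a_{j+1},\dots,a_{j+s}$. Call a sequence *unlocking* if it contradicts the default on at least $B$ distinct queries and all these contradictions are true. On an unlocking sequence, $A$ predicts with the target. Otherwise it repeats an answer given in the sequence when there is one, and uses the default elsewhere. On a valid sequence it errs at most once per pair, and on at most $B$ queries, so its mistake bound is at most $r^2B$.

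For each $t$, the user draws $j_t$ uniformly subject to $i_t\notin\{j_t+1,\dots,j_t+s\}$. If the list ends with $a_{j_t}$, the user returns $(a_{j_t},\{a_{j_t+1},\dots,a_{j_t+s}\})$, and otherwise returns nothing. This correction is valid by (2), and its loss is $s/r$.

The $j_t$ are independent and uniform. Given all of them, the $i_t$ are independent, and each is uniform on $s+1$ values.

Compare the real run with one in which $A$ never unlocks. The second run depends only on the $j_t$ and the coins of the reduction. Its list on trial $t$ is independent of $j_t$, so it has $T/r$ corrections in expectation.

By (2), a contradiction of the default on query $t$ is true for at most $s$ values of $i_t$. Each call of the second run is therefore unlocking with probability at most $(s/(s+1))^B\le e^{-B/r}$. The two runs differ with probability at most $1/(2r)$. The real run thus has at least $T/r-T/(2r)$ corrections in expectation, and averaging fixes one target. □

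## 6 Conclusions

A triplet mistake bound $d$ always yields a guarantee for ranked lists that is independent of the database size. The price is exactly $2^{d+1}-2$ when every correction counts, but only a constant factor for average precision and, after forgiving one image, for top precision. For multiple kernels, the precision guarantees are attained in polynomial time by changing how the kernels' rankings are merged and which triplet is used for the update.

The results are theoretical. The constant in Proposition 3 is large and was not optimized, and finding its true value remains open. It also remains to compare the elimination rule with the weighted sum on image collections.
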